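\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\norm}[1]{\lVert #1 \rVert_\infty}

\title{A Short Convergence Proof for Risk-sensitive Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{shen2014} that Q-learning converges with probability 1 when a utility function is applied to the temporal difference (TD) error. The noise is evaluated at the optimal Q-values only, where it is bounded and, weighted by the learning rates, has a convergent sum. Adding the tail of this sum to the estimation error turns every late update into a convex combination of two numbers, and a deterministic argument of a few lines completes the proof. No result from stochastic approximation is used. We quote only Banach's fixed point theorem, to define the limit, and the convergence of martingales bounded in $L^2$. As a by-product, the slope conditions of the theorem can be weakened to continuity and at most linear growth, which admits the S-shaped power utilities of prospect theory without approximation.
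\end{abstract}

\section{Introduction}

An agent who learns from uncertain outcomes may care about their spread as well as their mean. A simple way to express such a preference in \emph{reinforcement learning} is to pass the \emph{temporal difference} (TD) error of Q-learning \citep{watkins1992} through a nonlinear \emph{utility function}. \citet{mihatsch2002} analyzed this rule for piecewise linear utilities. \citet{shen2014} allowed any utility whose slopes lie between two positive constants, and proved convergence to the optimal Q-values of a risk-sensitive \emph{Markov decision process} (MDP). Later, \citet{ratliff2017} treated a class of locally Lipschitz utilities.

The proof of \citet{shen2014} constructs a contraction from the expected update, bounds the variance of the remaining noise, and then invokes a general theorem on asynchronous \emph{stochastic approximation} (Proposition 4.4, \citealp{bertsekas1996}; see also \citealp{tsitsiklis1994,jaakkola1994}). Most of the work lies in that theorem. For standard Q-learning there are other treatments, based on the action-replay process and the Robbins--Monro theorem \citep{regehr2021}, on Lyapunov functions and the Robbins--Siegmund theorem \citep{zhang2025}, or on martingale estimates for an auxiliary recursion \citep{belomestny2026}. Closest to ours are the analyses of \citet{szepesvari1999} and, for synchronous updates, \citet{wainwright2019}. Both evaluate the noise at the fixed point. They compare the algorithm with a second recursion driven by that noise, which must then be analyzed in its turn.

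In this paper we show that neither the general theorem nor a second recursion is needed. We take the idea of evaluating the noise at the fixed point from the last two works, and we remove this noise by adding its tail sum to the iterate, a classical device known as the \emph{perturbed state} method (see \citealp{kushner2003}). The nonlinearity is handled by a difference quotient, as in \citet{shen2014}, but along the sample path instead of under an expectation. Our contribution is the combination of these steps, which reduces the entire proof to about one page.

Section \ref{sec:val} recalls the utility-based shortfall. In Section \ref{sec:rl} we state the theorem, explain the idea of its proof and compare it with earlier arguments. Section \ref{sec:sum} summarizes. The complete proof is in Appendix \ref{sec:proof}, and the extension to non-Lipschitz utilities, on which it does not depend, is in Appendix \ref{sec:weak}.

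\section{Utility-based Shortfall}
\label{sec:val}

Let $I$ be a finite set of events with distribution $\mu$, and let $X \in \mathbb R^I$ be a vector of outcomes. We write $\mathbb E^\mu$ for the expectation and $\norm{\cdot}$ for the sup-norm. For a utility function $u: \mathbb R \to \mathbb R$ and an \emph{acceptance level} $x_0$, the \textbf{utility-based shortfall} is
\begin{align}
 \rho(X,\mu) := \sup \left\{ m \in \mathbb R \mid \mathbb E^\mu[u(X-m)] \geq x_0 \right\}. \label{eq:sh}
\end{align}
The choice $u(x) = x$, $x_0 = 0$ gives the mean. Two standard properties of $\rho$ are needed to define the limit of the algorithm.

\begin{proposition}[cf.~\citealp{follmer2004}] \label{prop:sh}
Let $u$ be continuous and strictly increasing, with $u(y_0) = x_0$ for some $y_0$. Then (i) $\rho(X,\mu)$ is the unique solution $m$ of $\mathbb E^\mu[u(X-m)] = x_0$, and (ii) $\lvert \rho(X,\mu) - \rho(Y,\mu) \rvert \leq \norm{X-Y}$.
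\end{proposition}
\noindent A proof is included in Appendix \ref{sec:app}.

\section{Risk-sensitive Q-learning}
\label{sec:rl}

Consider an MDP with a finite state space $\mathbf S$, finite nonempty action sets $\mathbf A(s)$, a finite noise space $\mathbf E$ and a discount factor $\gamma \in [0,1)$. Let $\mathbf K := \{(s,a) \mid s \in \mathbf S, a \in \mathbf A(s)\}$. At the pair $k = (s,a)$, the successor state $s'$ and the reward noise $\varepsilon$ are drawn from
\[
 \mu_k(s',\varepsilon) := \mathcal P(s'|s,a) \, \mathcal P_r(\varepsilon|s,a),
\]
and the agent receives the reward $r(k,\varepsilon)$. Maxima over actions always range over the admissible ones. The optimal Q-values are defined by the \emph{risk-sensitive Bellman equation}
\begin{align}
 Q^*(k) = \rho\Big( r(k,\varepsilon) + \gamma \max_a Q^*(s',a), \ \mu_k \Big), \quad k \in \mathbf K, \label{eq:bellman}
\end{align}
where the first argument is a function of $(s',\varepsilon)$. For all $Q,Q' \in \mathbb R^{\mathbf K}$ and $s \in \mathbf S$,
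\begin{align}
 \big\lvert \max_a Q(s,a) - \max_a Q'(s,a) \big\rvert \leq \norm{Q-Q'}. \label{eq:max}
\end{align}
Hence, for $u$ as in Proposition \ref{prop:sh}, the right-hand side of Eq.~\eqref{eq:bellman} is a $\gamma$-contraction, and Banach's theorem gives a unique solution $Q^*$. By part (i) of the proposition, Eq.~\eqref{eq:bellman} is equivalent to
\begin{align}
 \mathbb E^{\mu_k} \Big[ u\Big( r(k,\varepsilon) + \gamma \max_a Q^*(s',a) - Q^*(k) \Big) \Big] = x_0, \quad k \in \mathbf K. \label{eq:opt}
\end{align}

At time $t$ the agent visits $k_t = (s_t,a_t)$ and selects learning rates $\alpha_t(k) \geq 0$, with $\alpha_t(k) = 0$ for $k \neq k_t$. It then observes $s_{t+1}$ and $r_t = r(k_t,\varepsilon_t)$. Actions and learning rates may depend on the past in any way. Formally, there is a filtration $(\mathcal F_t)$ such that $k_t$ and $\alpha_t$ are $\mathcal F_t$-measurable, while $(s_{t+1},\varepsilon_t)$ is $\mathcal F_{t+1}$-measurable and has conditional distribution $\mu_{k_t}$ given $\mathcal F_t$. Starting from any $Q_0 \in \mathbb R^{\mathbf K}$, \textbf{risk-sensitive Q-learning} performs the updates
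\begin{align}
 Q_{t+1}(k) &= Q_t(k) + \alpha_t(k) \left[ u(TD_t) - x_0 \right], \label{eq:ql} \\
 TD_t &:= r_t + \gamma \max_a Q_t(s_{t+1},a) - Q_t(k_t). \nonumber
\end{align}

\begin{assumption} \label{ass:u}
(i) $u$ is strictly increasing and $u(y_0) = x_0$ for some $y_0 \in \mathbb R$. (ii) For some constants $0 < \epsilon \leq L$, we have $\epsilon \leq \frac{u(x)-u(y)}{x-y} \leq L$ whenever $x \neq y$.
\end{assumption}

\begin{theorem}[Theorem 3.2, \citealp{shen2014}] \label{th:ql}
Let Assumption \ref{ass:u} hold, and suppose that with probability 1
\begin{align}
 \sum_{t=0}^\infty \alpha_t(k) = \infty \quad \textrm{and} \quad \sum_{t=0}^\infty \alpha_t^2(k) < \infty, \quad \forall k \in \mathbf K. \label{eq:rates}
\end{align}
Then $Q_t \to Q^*$ with probability 1.
\end{theorem}

The idea of the proof (see Appendix \ref{sec:proof}) is the following. Let $d_t$ be the TD error that an agent who already knew $Q^*$ would experience on the same transition. By Eq.~\eqref{eq:opt}, the corrections $\alpha_t(k)[u(d_t) - x_0]$ are pure noise, and their sum converges. Let $z_t$ be the error $Q_t - Q^*$ plus all such corrections from time $t$ on. Then
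\[
 z_{t+1}(k) = z_t(k) + \alpha_t(k) \left[ u(TD_t) - u(d_t) \right].
\]
Because $u$ is increasing, this step moves the visited coordinate towards a number of size at most $\gamma \norm{z_t} + o(1)$. It does so for \emph{every} transition, not just on average, and this forces $z_t \to 0$.

\subsection{Discussion}

Written out in full, the earlier proof has five parts:
\begin{itemize}
 \item[(a)] a contraction estimate for a suitably damped expected update;
 \item[(b)] a bound on the conditional variance of the noise in terms of $\norm{Q_t}$;
 \item[(c)] a convergence theorem for scalar recursions that average this noise;
 \item[(d)] a proof that the iterates are bounded, by repeated rescaling;
 \item[(e)] an induction over shrinking boxes, with the recursions of (c) restarted for each box.
\end{itemize}
Parts (c)--(e) are contained in the proposition quoted from \citet{bertsekas1996}. In our proof, (a) and (b) disappear, because no function of $Q_t$ is ever placed under an expectation. Part (c) is replaced by the convergence of a series. Parts (d) and (e) are both replaced by Lemma \ref{lm:avg}, which follows one nonincreasing sequence of numbers to its limit.

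The simpler treatments of standard Q-learning do not give the theorem by a change of learning rates. One can absorb the slope of $u$ into $\alpha_t$, but this slope depends on the transition being sampled, so the new rate is not $\mathcal F_t$-measurable. Our argument avoids the difficulty by the order of its steps. The martingale argument is finished before any slope appears, and the rest needs no measurability.

\section{Summary}
\label{sec:sum}

We proved the convergence of risk-sensitive Q-learning, under its original assumptions, from one martingale series, one change of variables and one deterministic lemma. The argument yields three further statements. (a) The utility function and the acceptance level may depend on the state-action pair, with only notational changes. (b) Probability enters only through the series in Eq.~\eqref{eq:tail}. The iterates converge on every path on which, for each $k$, this series converges, $\alpha_t(k) \to 0$ and $\sum_t \alpha_t(k) = \infty$. (c) Assumption \ref{ass:u} (ii) can be weakened to continuity and at most linear growth (Theorem \ref{th:weak}).

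\appendix

\section{Mathematical Proofs}
\label{sec:app}

\begin{proof}[Proof of Proposition \ref{prop:sh}]
(i) The function $m \mapsto \mathbb E^\mu[u(X-m)]$ is continuous and strictly decreasing. It is at least $x_0$ at $m = \min X - y_0$ and at most $x_0$ at $m = \max X - y_0$. Thus it equals $x_0$ at exactly one point, which is the supremum in Eq.~\eqref{eq:sh}.

(ii) Let $m = \rho(X,\mu)$ and $c = \norm{X-Y}$. Then $\mathbb E^\mu[u(Y-(m-c))] \geq \mathbb E^\mu[u(X-m)] = x_0$, so $\rho(Y,\mu) \geq m - c$. Exchanging $X$ and $Y$ gives the claim.
\end{proof}

\subsection{Proof of Convergence}
\label{sec:proof}

We begin with a deterministic lemma. It is a form of the familiar fact that asynchronous sup-norm contractions tolerate small perturbations (cf.~\citealp{tsitsiklis1994,szepesvari1999}).

\begin{lemma} \label{lm:avg}
Let $\eta > 0$, $z_t \in \mathbb R^{\mathbf K}$ and $v_t \in \mathbb R$. Suppose that for all $t \geq t_0$ and $k \in \mathbf K$,
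\begin{align}
 z_{t+1}(k) = (1-\beta_t(k)) \, z_t(k) + \beta_t(k) \, v_t, \label{eq:avg}
\end{align}
where $\beta_t(k) \in [0,1]$ and $\lvert v_t \rvert \leq \gamma \norm{z_t} + (1-\gamma)\eta$. Then $(z_t)$ is bounded. If also $\sum_t \beta_t(k) = \infty$ for all $k$, then $\limsup_t \norm{z_t} \leq \eta$.
\end{lemma}

\begin{proof}
Put $M_t := \max(\norm{z_t},\eta)$ and $c_t := \gamma M_t + (1-\gamma)\eta$. For $t \geq t_0$ we have $\lvert v_t \rvert \leq c_t \leq M_t$, so Eq.~\eqref{eq:avg} gives $M_{t+1} \leq M_t$. Hence $(z_t)$ is bounded and $M_t$ has a limit $M$.

For $t \geq n \geq t_0$ we have $\lvert v_t \rvert \leq c_t \leq c_n$, and therefore
\[
 \lvert z_{t+1}(k) \rvert - c_n \leq (1-\beta_t(k)) \big( \lvert z_t(k) \rvert - c_n \big).
\]
If $\sum_t \beta_t(k) = \infty$, then $\prod_{t \geq n} (1-\beta_t(k)) = 0$, so $\limsup_t \lvert z_t(k) \rvert \leq c_n$. Since $\mathbf K$ is finite and $\eta \leq c_n$, it follows that $M \leq c_n$. Letting $n \to \infty$ yields $M \leq \gamma M + (1-\gamma)\eta$, that is, $M \leq \eta$.
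\end{proof}

From probability we use the fact that a martingale $(N_t)$ with $\sup_t \mathbb E[N_t^2] < \infty$ converges with probability 1 (Chapter 12, \citealp{williams1991}).

\begin{proof}[Proof of Theorem \ref{th:ql}]
\emph{Step 1: the noise at $Q^*$ has a convergent sum.} Define
\[
 d_t := r_t + \gamma \max_a Q^*(s_{t+1},a) - Q^*(k_t), \qquad w_t := u(d_t) - x_0.
\]
All $d_t$ lie in one finite set $D$, so $\lvert w_t \rvert \leq C$ for a constant $C$. By Eq.~\eqref{eq:opt}, $\mathbb E[w_t|\mathcal F_t] = 0$. Fix $k \in \mathbf K$ and $n \in \mathbb N$. Let $\alpha_t^{(n)} := \alpha_t(k)$ if $\sum_{j \leq t} \alpha_j^2(k) \leq n$, and $\alpha_t^{(n)} := 0$ otherwise. Each $\alpha_t^{(n)}$ is $\mathcal F_t$-measurable, and their squares sum to at most $n$. The partial sums of $\sum_t \alpha_t^{(n)} w_t$ thus form a martingale with second moments at most $nC^2$, and converge with probability 1. By Eq.~\eqref{eq:rates}, almost every path has an $n$ such that $\alpha_t^{(n)} = \alpha_t(k)$ for all $t$. Hence, with probability 1, the tails
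\begin{align}
 W_t(k) := \sum_{j=t}^\infty \alpha_j(k) \, w_j, \quad k \in \mathbf K, \label{eq:tail}
\end{align}
exist and tend to 0. Fix a path on which this and Eq.~\eqref{eq:rates} hold.

\emph{Step 2: adding the tail removes the noise.} Let $z_t := Q_t - Q^* + W_t$. Since $W_{t+1}(k) = W_t(k) - \alpha_t(k) w_t$, Eq.~\eqref{eq:ql} becomes
\begin{align}
 z_{t+1}(k) = z_t(k) + \alpha_t(k) \left[ u(TD_t) - u(d_t) \right]. \label{eq:z}
\end{align}
The two arguments of $u$ differ by $TD_t - d_t = v_t - z_t(k_t)$, where
\[
 v_t := \gamma \Big( \max_a Q_t(s_{t+1},a) - \max_a Q^*(s_{t+1},a) \Big) + W_t(k_t).
\]
By Eq.~\eqref{eq:max},
\begin{align}
 \lvert v_t \rvert \leq \gamma \norm{z_t - W_t} + \norm{W_t} \leq \gamma \norm{z_t} + 2 \norm{W_t}. \label{eq:v}
\end{align}

\emph{Step 3: the update is a convex combination.} By Assumption \ref{ass:u} (ii), there is $\xi_t \in [\epsilon,L]$ with $u(TD_t) - u(d_t) = \xi_t \, (v_t - z_t(k_t))$. As $\alpha_t(k) = 0$ for $k \neq k_t$, Eq.~\eqref{eq:z} is Eq.~\eqref{eq:avg} with $\beta_t(k) := \xi_t \alpha_t(k)$. By Eq.~\eqref{eq:rates}, these weights are nonnegative, tend to 0 and have infinite sum for each $k$. In view of Eq.~\eqref{eq:v} and $W_t \to 0$, Lemma \ref{lm:avg} applies for every $\eta > 0$. Thus $z_t \to 0$, and $Q_t - Q^* = z_t - W_t \to 0$.
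\end{proof}

\subsection{Utility Functions with Weaker Assumptions}
\label{sec:weak}

The S-shaped utilities of prospect theory \citep{kahneman1979} are commonly modeled by $u(x) = k_+ x^{l_+}$ for $x \geq 0$ and $u(x) = -k_-(-x)^{l_-}$ for $x < 0$, where $k_\pm > 0$ and $0 < l_\pm < 1$. They violate both bounds in Assumption \ref{ass:u} (ii), and \citet{shen2014} deal with them by a truncation and an approximation near 0. A change in Step 3 shows that convergence requires neither modification.

\begin{theorem} \label{th:weak}
Theorem \ref{th:ql} remains true if Assumption \ref{ass:u} (ii) is replaced by the condition that $u$ is continuous and $\sup_x \lvert u(x) \rvert / (1 + \lvert x \rvert) < \infty$.
\end{theorem}

\begin{proof}
The definition of $Q^*$ and Steps 1 and 2 are unchanged. Fix $\eta > 0$, and choose $\delta > 0$ such that
\[
 \lvert u(d+h) - u(d) - h \rvert \leq (1-\gamma)\eta/2 \quad \textrm{for all } d \in D, \ \lvert h \rvert < \delta.
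\]
Write $h_t := v_t - z_t(k_t)$ and $g_t := u(d_t+h_t) - u(d_t)$, and set
\[
 (\xi_t, v_t') := \begin{cases}
   (g_t/h_t, \ v_t) & \textrm{if } \lvert h_t \rvert \geq \delta, \\
   (1, \ v_t + g_t - h_t) & \textrm{if } \lvert h_t \rvert < \delta.
 \end{cases}
\]
In both cases $g_t = \xi_t \, (v_t' - z_t(k_t))$. So Eq.~\eqref{eq:z} is Eq.~\eqref{eq:avg} with $\beta_t(k) := \xi_t \alpha_t(k)$ and with $v_t'$ in place of $v_t$. By Eq.~\eqref{eq:v}, $\lvert v_t' \rvert \leq \gamma \norm{z_t} + (1-\gamma)\eta$ for large $t$.

For $d \in D$ and $\lvert h \rvert \geq \delta$, the quotient $(u(d+h) - u(d))/h$ is positive and continuous in $h$, and the growth condition bounds it from above. Hence $\beta_t(k) \in [0,1]$ for large $t$, and Lemma \ref{lm:avg} shows that $(z_t)$ is bounded. By Eq.~\eqref{eq:v}, $(h_t)$ is bounded too, so $\inf_t \xi_t > 0$ by compactness. Therefore $\sum_t \beta_t(k) = \infty$, and the lemma gives $\limsup_t \norm{z_t} \leq \eta$. Since $\eta$ was arbitrary, $z_t \to 0$ and $Q_t \to Q^*$.
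\end{proof}

The growth condition cannot simply be dropped. Take one state, one action, $r = \gamma = x_0 = 0$, $u(x) = x^3$, $\alpha_t = 1/(t+1)$ and $Q_0 = 2$. Then $Q_{t+1} = Q_t \, (1 - Q_t^2/(t+1))$, and induction gives $Q_t^2 \geq 3(t+1)$ and $\lvert Q_{t+1} \rvert \geq 2 \lvert Q_t \rvert$ for all $t$.

\begin{thebibliography}{99}

\bibitem[Belomestny et~al.(2026)]{belomestny2026}
Belomestny, D., Gasnikov, A., Gladin, E., Naumov, A., Rubtsov, A., Sapronov, Y., Tiapkin, D., and Yudin, N. (2026). Mathematical methods of reinforcement learning. arXiv:2607.06935.

\bibitem[Bertsekas and Tsitsiklis(1996)]{bertsekas1996}
Bertsekas, D.~P. and Tsitsiklis, J.~N. (1996). \emph{Neuro-Dynamic Programming}. Athena Scientific.

\bibitem[F\"ollmer and Schied(2004)]{follmer2004}
F\"ollmer, H. and Schied, A. (2004). \emph{Stochastic Finance: An Introduction in Discrete Time}, 2nd edition. de Gruyter.

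\bibitem[Jaakkola et~al.(1994)]{jaakkola1994}
Jaakkola, T., Jordan, M.~I., and Singh, S.~P. (1994). On the convergence of stochastic iterative dynamic programming algorithms. \emph{Neural Computation}, 6(6):1185--1201.

\bibitem[Kahneman and Tversky(1979)]{kahneman1979}
Kahneman, D. and Tversky, A. (1979). Prospect theory: An analysis of decision under risk. \emph{Econometrica}, 47(2):263--291.

\bibitem[Kushner and Yin(2003)]{kushner2003}
Kushner, H.~J. and Yin, G.~G. (2003). \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd edition. Springer.

\bibitem[Mihatsch and Neuneier(2002)]{mihatsch2002}
Mihatsch, O. and Neuneier, R. (2002). Risk-sensitive reinforcement learning. \emph{Machine Learning}, 49:267--290.

\bibitem[Ratliff and Mazumdar(2017)]{ratliff2017}
Ratliff, L.~J. and Mazumdar, E. (2017). Inverse risk-sensitive reinforcement learning. arXiv:1703.09842.

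\bibitem[Regehr and Ayoub(2021)]{regehr2021}
Regehr, M.~T. and Ayoub, A. (2021). An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

\bibitem[Shen et~al.(2014)]{shen2014}
Shen, Y., Tobia, M.~J., Sommer, T., and Obermayer, K. (2014). Risk-sensitive reinforcement learning. \emph{Neural Computation}, 26(7):1298--1328. Theorem numbers refer to arXiv:1311.2097.

\bibitem[Szepesv\'ari and Littman(1999)]{szepesvari1999}
Szepesv\'ari, C. and Littman, M.~L. (1999). A unified analysis of value-function-based reinforcement-learning algorithms. \emph{Neural Computation}, 11(8):2017--2060.

\bibitem[Tsitsiklis(1994)]{tsitsiklis1994}
Tsitsiklis, J.~N. (1994). Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16(3):185--202.

\bibitem[Wainwright(2019)]{wainwright2019}
Wainwright, M.~J. (2019). Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

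\bibitem[Watkins and Dayan(1992)]{watkins1992}
Watkins, C.~J.~C.~H. and Dayan, P. (1992). Q-learning. \emph{Machine Learning}, 8:279--292.

\bibitem[Williams(1991)]{williams1991}
Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University Press.

\bibitem[Zhang(2025)]{zhang2025}
Zhang, S. (2025). Towards formalizing reinforcement learning theory: A Robbins-Siegmund approach. arXiv:2511.03618.

\end{thebibliography}

\end{document}
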